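# Dependencies of Hierarchies in Polynomial Optimization under Changes of Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the Boolean hypercube, the SDSOS and SONC hierarchies are no stronger than Sherali–Adams (SA), as shown by Kurpisz and de Wolff. Both depend on the coordinates. We ask what they gain if every summand of a certificate may use its own affine coordinates. Our main result is an exact lifting theorem: once every variable is replaced by a parity of three bits, a degree $d$ certificate with arbitrary changes of bases yields an SA certificate of degree $O(d^5)$ for the original problem. This holds even if all nonnegative polynomials of degree $d$ in $d$ linear forms are admitted. It gives Max-6-XOR instances with a gap of $2-\varepsilon$ up to degree $n^{\Omega(1)}$ whose optimum is certified within $\varepsilon$ by Sum of Squares (SOS) in degree six. For the square of one quadric, the degree required by this strongest system is exactly $\Theta(n/\log n)$. Conversely, one circuit polynomial in three linear forms requires SOS degree $\Omega(n)$. These results determine all dependencies among the new hierarchies, SA and SOS.

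## 1. Introduction

A *Binary Constrained Polynomial Optimization Problem (BCPOP)* has the form
$$\min f(\mathbf x)\quad\text{subject to}\quad g_1(\mathbf x),\dots,g_m(\mathbf x)\ge0,\quad \mathbf x\in\{0,1\}^n .$$
A lower bound $\lambda$ can be certified by writing $f-\lambda$ as a combination of the constraints, with multipliers from a *ground set* of nonnegative polynomials. The standard ground sets are sums of squares (SOS) [Las01, Par00], sums of binomial squares (SDSOS) [AM19], sums of nonnegative circuit polynomials (SONC) [IdW16], and sums of nonnegative juntas (SA) [SA90]. A star marks the Schmüdgen-like version of a hierarchy, which may multiply constraints.

Kurpisz and de Wolff [KdW19] proved that SA contains SDSOS and SONC on the hypercube, and that SA\*, SDSOS\* and SONC\* are polynomially equivalent. The reason is that a circuit polynomial of degree $d$ involves at most $d$ variables.

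This reason is tied to the coordinates. For instance, $(1-\sum_i x_i)^2$ needs SA degree $n$, although it is a monomial square in another affine basis. Neither the SONC cone nor its sum with the SOS cone is invariant under changes of variables [DKW18, DKS23]. In [KdW19, Section 4.2], the closures $\operatorname{cls}(\mathrm{SDSOS})$ and $\operatorname{cls}(\mathrm{SONC})$ under changes of bases are introduced as cones, with the question whether the first one equals SOS.

We use these closures as *ground sets of hierarchies* and ask how much of the collapse to SA survives. Throughout, a change of basis is an affine change of the variables. If it acts on the whole vector of monomials instead, as in [AH17], then every Gram matrix can be diagonalized.

### Our Results

The following ground set contains both closures.

**Definition 1.1.** A *$(k,D)$-linear junta* is a function $p(\ell_1,\dots,\ell_k)$, where the $\ell_j$ are real affine forms and $p$ is a real polynomial of degree at most $D$. Let $\mathrm{LJ}(k,D)$ be the cone of finite sums of $(k,D)$-linear juntas that are nonnegative on the hypercube. The *Linear Sherali–Adams (LSA)* hierarchy uses the ground set $\mathrm{LJ}(d,d)$ in degree $d$.

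Every summand has its own forms. Neither the number of summands nor their coefficients are bounded. We prove the dependencies in Figure 1.

$$
\begin{array}{ccccccc}
\mathrm{SA}&\subsetneq&\operatorname{cls}(\mathrm{SDSOS})&\subsetneq&\operatorname{cls}(\mathrm{SONC})&\subsetneq&\mathrm{LSA}\\[3pt]
&&\operatorname{cls}(\mathrm{SDSOS})&\subsetneq&\mathrm{SOS}&&
\end{array}
$$

*Figure 1. Strict containments for BCPOP. SOS is polynomially incomparable with both $\operatorname{cls}(\mathrm{SONC})$ and LSA. The same relations hold for the starred systems (Corollary 6.2).*

In Section 3 we show that the collapse nevertheless returns after a substitution of constant size. Averaging a function in $\mathrm{LJ}(k,D)$ over the fibers of the three-bit parity map gives *exactly* a sum of nonnegative $O(k^2D^3)$-juntas (Theorem 3.1). Hence every SA lower bound lifts to all three new hierarchies, with arbitrary constraints and no loss in the gap (Corollary 3.4).

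In Section 4 we show that $(1-\sum_i x_iy_i)^2$ lies in $\mathrm{LJ}(k,D)$ precisely when $D+k\log D$ is at least of order $n$ (Corollary 4.3). In particular, the question from [KdW19] has a negative answer, even for SONC and even at the level of hierarchies. Sections 5 and 6 contain the remaining separations.

To our knowledge, the closest earlier lower bounds concern the static Lovász–Schrijver system $\mathrm{LS}_+$ [GHP02, TW13, MW16]. Its multipliers are products of a nonnegative junta and the square of one affine form, so they already belong to $\operatorname{cls}(\mathrm{SDSOS})$. The use of pairwise independence against such squares goes back to [BGMT12]. Here it is made to work against arbitrary nonnegative polynomials in polynomially many forms. Known lifting theorems for linear programs, such as [KMR17], do not cover LSA, whose second level contains the basic semidefinite relaxation. Lower bounds for SOS do not cover it either, by Section 5.

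All results concern degrees. We make no claim about the complexity of finding good bases, and we do not expect the exponent $5$ to be optimal.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $|\mathbf x|=\sum_i x_i$. Polynomials that agree on the hypercube are identified, which only strengthens lower bounds. We use $\{0,1\}^n$ or $\{\pm1\}^n$ as convenient. The systems in Figure 1 do not depend on this choice.

### 2.1. Ground sets and their closures

A *$d$-junta* is a function of at most $d$ coordinates. A *circuit polynomial* is a monomial square or a polynomial $c\,\mathbf x^{\beta}+\sum_jc_j\mathbf x^{\alpha(j)}$ with all $c_j>0$, where the $\alpha(j)$ are even and affinely independent and $\beta$ lies in the relative interior of their convex hull.

The cones $\mathrm{SA}_d$, $\mathrm{SOS}_d$, $\mathrm{SDSOS}_d$ and $\mathrm{SONC}_d$ are generated, respectively, by

- nonnegative $d$-juntas,
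- squares of polynomials of degree at most $d/2$,
- squares of binomials of degree at most $d/2$,
- circuit polynomials of degree at most $d$ that are nonnegative on $\mathbb R^n$.

For the last two, $\operatorname{cls}(\mathrm{GEN})_d$ is the cone generated by all $s\circ T$, where $s\in\mathrm{GEN}_d$ and $T$ is an invertible affine map. Finally, $\mathrm{LSA}_d=\mathrm{LJ}(d,d)$.

### 2.2. Comparing proof systems

Let $\mathcal G=\{g_0=1,g_1,\dots,g_m\}$. A *degree $d$ GEN certificate* for $f$ is an identity $f=\sum_js_jg_j$ on the hypercube with $s_j\in\mathrm{GEN}_{d-\deg g_j}$. In GEN\*, the $g_j$ are replaced by arbitrary products of constraints and of *box constraints* $N\pm x_i$, where $N\ge1$.

As in [KdW19], a system $P$ *contains* $Q$ if every degree $d$ certificate in $Q$ can be replaced by one of degree $O(d)$ in $P$, uniformly in $n$, $f$ and $\mathcal G$. Two systems are *polynomially incomparable* if neither contains the other.

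**Lemma 2.1.**

1. We have $\mathrm{SA}_d\subseteq\operatorname{cls}(\mathrm{SDSOS})_{2d}$, $\operatorname{cls}(\mathrm{SDSOS})_d\subseteq\mathrm{SOS}_d$, and $\operatorname{cls}(\mathrm{SDSOS})_d\subseteq\operatorname{cls}(\mathrm{SONC})_d\subseteq\mathrm{LSA}_d$.
2. Multiplication by $e$ box constraints maps $\mathrm{SA}_d$ into $\mathrm{SA}_{d+e}$, $\mathrm{LSA}_d$ into $\mathrm{LSA}_{d+e}$, and $\mathrm{SOS}_d$ into $\mathrm{SOS}_{d+2e}$. It maps $\operatorname{cls}(\mathrm{SONC})_d$ to sums of $(d+e,d+2e)$-linear juntas whose polynomials $p$ are globally nonnegative.

*Proof.* The cone $\mathrm{SA}_d$ is generated by the products $\prod_{i\in I}x_i\prod_{j\in J}(1-x_j)$ with $I\cap J=\emptyset$ and $|I|+|J|\le d$. Each equals its own square on $\{0,1\}^n$ and is a monomial in an affine basis. Binomial squares are SOS and SONC [KdW19, Section 4.1]. Every variable of a circuit polynomial occurs in its inner term $\mathbf x^\beta$, so there are at most $d$ of them; compare [KdW19, Section 5.2]. This proves (1).

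For (2), a box constraint is a nonnegative affine function of one variable. On the hypercube it also agrees with the square of an affine function of that variable. ∎

### 2.3. Functions of low degree

Consider a product of uniform probability spaces with at most four points each. A function has *degree* at most $j$ if it is a sum of functions that each depend on at most $j$ factors. For such a function and $r\ge2$, hypercontractivity [O'D14, Theorem 10.21] gives
$$\|g\|_r\le(2\sqrt{r-1})^j\|g\|_2. \tag{2.1}$$
Combining the case $r=4$ with $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$, we get
$$\|g\|_2\le12^j\|g\|_1. \tag{2.2}$$

## 3. SA vs. LSA

We divide the coordinates of $\mathbf u\in\{\pm1\}^{3n}$ into *blocks* $\mathbf u_i=(u_{i1},u_{i2},u_{i3})$. For $\mathbf z\in\{\pm1\}^n$, let
$$\Omega_{\mathbf z}=\{\mathbf u: u_{i1}u_{i2}u_{i3}=z_i\text{ for all }i\},$$
equipped with the uniform measure. The *fiber average* of $f$ is $\bar f(\mathbf z)=\mathbb E_{\Omega_{\mathbf z}}f$.

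**Theorem 3.1.** There is an absolute constant $C$ such that, for all $n,k,D\ge1$, every $f\in\mathrm{LJ}(k,D)$ on $\{\pm1\}^{3n}$ satisfies $\bar f\in\mathrm{SA}_{Ck^2D^3}$.

It suffices to treat one nonnegative linear junta. Absorbing constants into $p$, we write
$$f=p\circ X,\qquad X(\mathbf u)=\sum_{i,s}u_{is}\mathbf a_{is},\qquad \mathbf a_{is}\in\mathbb R^k .$$
Let $\mathcal P_j$ be the space of polynomials on $\mathbb R^k$ of degree at most $j$. Let $\partial_{is}$ be the derivative in direction $\mathbf a_{is}$.

The idea is that $z_i$ enters $\bar f$ only through the third-order operator $\partial_{i1}\partial_{i2}\partial_{i3}$. We show that, outside a small set of blocks, the norms of the first derivatives have a bounded sum of squares and are individually small. The third-order terms then have a small sum.

### 3.1. A weighted norm

Fix $\mathbf z$. The fiber $\Omega_{\mathbf z}$ is a product of $n$ spaces with four points. On the $i$th factor, the functions $1,u_{i1},u_{i2},u_{i3}$ form an orthonormal basis. Their products $\chi$ form an orthonormal basis on $\Omega_{\mathbf z}$. Write $|\chi|$ for the number of nonconstant factors, and put
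$$L=2304D,\qquad w_j=\frac{j!}{L^j},\qquad \|g\|_{\mathbf z}^2=\sum_\chi w_{|\chi|}\,\hat g(\chi)^2 .$$
Let $\Delta_{is}g$ be the average of $u_{is}g$ over block $i$.

**Lemma 3.2.** Let $g$ have degree at most $D$ on $\Omega_{\mathbf z}$. Then

1. $|\mathbb E g|\le\|g\|_{\mathbf z}\le\sqrt2\,\mathbb E|g|$;
2. $\sum_{i,s}\|\Delta_{is}g\|_{\mathbf z}^2\le L\|g\|_{\mathbf z}^2$;
3. $\|\varphi g\|_{\mathbf z}\le\sqrt L\,\|\varphi\|_\infty\|g\|_{\mathbf z}$ for every function $\varphi$ of a single block.

*Proof.* (1) The first inequality holds because $w_0=1$. For $1\le j\le D$, let $g_j$ be the part of $g$ with $|\chi|=j$. Put $r=2D/j$ and let $r'$ be the conjugate exponent. By interpolation and (2.2),
$$\|g\|_{r'}\le\|g\|_1^{1-2/r}\|g\|_2^{2/r}\le12^j\|g\|_1 .$$
Hölder's inequality and (2.1) give
$$\|g_j\|_2^2=\mathbb E[gg_j]\le12^j\|g\|_1(2\sqrt r)^j\|g_j\|_2 .$$
Thus $\|g_j\|_2^2\le(1152D/j)^j\|g\|_1^2$, and so $w_j\|g_j\|_2^2\le2^{-j}\|g\|_1^2$. The last bound also holds for $j=0$. Sum over $j$.

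(2) The left side equals $\sum_{\chi\neq1}|\chi|\,w_{|\chi|-1}\hat g(\chi)^2$, and $jw_{j-1}=Lw_j$.

(3) Let $\varphi$ depend on block $i$. Expand $g=\sum_\chi\chi\,g_\chi(\mathbf u_i)$ in the basis of the other blocks, where $|\chi|\le D$. The contribution of $\chi$ to $\|g\|_{\mathbf z}^2$ is
$$w_{|\chi|}(\mathbb Eg_\chi)^2+w_{|\chi|+1}\operatorname{Var}g_\chi .$$
This lies between $w_{|\chi|}\mathbb Eg_\chi^2/L$ and $w_{|\chi|}\mathbb Eg_\chi^2$. Use the upper estimate for $\varphi g$ and the lower one for $g$. ∎

### 3.2. Small blocks

For $q\in\mathcal P_D$ we abbreviate $\|q\|_{\mathbf z}=\|q\circ X\|_{\mathbf z}$, which is a seminorm on $\mathcal P_D$. Put $\theta=1/(54\sqrt L)$ and $\kappa=12L$. We call block $i$ *$j$-small* if
$$\|\partial_{is}q\|_{\mathbf z}\le\theta\|q\|_{\mathbf z}\qquad\text{for all }\mathbf z,\text{ all }s,\text{ and all }q\in\mathcal P_j .$$
Every block is $0$-small. The next lemma allows us to raise $j$ by discarding a few blocks. This is reminiscent of the critical index method for threshold functions [Ser07, GOWZ10], but it involves no approximation error.

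**Lemma 3.3.** Let $1\le j\le D$, and let $T$ be a set of $(j-1)$-small blocks. There are numbers $\theta_i\ge0$ for $i\in T$, with $\sum_{i\in T}\theta_i^2\le\kappa k$, such that all $\mathbf z$ and all $q\in\mathcal P_j$ satisfy
$$\sum_{i\in T}\sum_s\|\partial_{is}q\|_{\mathbf z}^2\le\kappa\|q\|_{\mathbf z}^2, \tag{3.1}$$
$$\|\partial_{is}q\|_{\mathbf z}\le\theta_i\|q\|_{\mathbf z}\qquad(i\in T,\ s\in[3]). \tag{3.2}$$

*Proof.* Fix $\mathbf z$, $q$ and $i\in T$. Put $g=q\circ X$ and $N_i=\sum_s\|\partial_{is}q\|_{\mathbf z}$. Let $\mathbf v$ be an independent copy of $\mathbf u_i$. Taylor's formula at $X=X(\mathbf u)$ gives
$$
\Delta_{is}g=\mathbb E_{\mathbf v}\Big[v_s\,q\Big(X+\sum_t(v_t-u_{it})\mathbf a_{it}\Big)\Big]
=\sum_{m\ge0}\frac1{m!}\sum_{t_1,\dots,t_m}\varphi_{s,t_1,\dots,t_m}(\mathbf u_i)\,(\partial_{it_1}\cdots\partial_{it_m}q)(X),
$$
where $\varphi_{s,t_1,\dots,t_m}=\mathbb E_{\mathbf v}\big[v_s\prod_{l=1}^m(v_{t_l}-u_{it_l})\big]$ has absolute value at most $2^m$.

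By orthonormality, the term $m=0$ vanishes and the term $m=1$ equals $(\partial_{is}q)(X)$. For $m\ge2$, the first derivatives of $q$ lie in $\mathcal P_{j-1}$, so smallness gives
$$\sum_{t_1,\dots,t_m}\|\partial_{it_1}\cdots\partial_{it_m}q\|_{\mathbf z}\le(3\theta)^{m-1}N_i .$$
By Lemma 3.2(3),
$$\|\Delta_{is}g-(\partial_{is}q)\circ X\|_{\mathbf z}\le\sqrt L\,N_i\sum_{m\ge2}\frac{2^m(3\theta)^{m-1}}{m!}\le9\theta\sqrt L\,N_i=\frac{N_i}6 .$$
Summing over $s$ yields $N_i\le2\sum_s\|\Delta_{is}g\|_{\mathbf z}$. Hence
$$\sum_s\|\partial_{is}q\|_{\mathbf z}^2\le N_i^2\le12\sum_s\|\Delta_{is}g\|_{\mathbf z}^2 ,$$
and (3.1) follows from Lemma 3.2(2).

Let $A$ be the matrix with columns $\mathbf a_e$, $e\in T\times[3]$. Let $\Pi$ be the orthogonal projection onto its row space. Then $A\Pi=A$, so $\partial_e=\sum_{e'}\Pi_{e'e}\partial_{e'}$. Moreover, $\sum_{e'}\Pi_{e'e}^2=\Pi_{ee}$. The Cauchy–Schwarz inequality and (3.1) give
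$$\|\partial_eq\|_{\mathbf z}\le\sqrt{\kappa\Pi_{ee}}\,\|q\|_{\mathbf z}.$$
Take $\theta_i^2=\kappa\sum_s\Pi_{is,is}$. These numbers do not depend on $\mathbf z$ or $q$, and their sum is $\kappa\operatorname{rank}A\le\kappa k$. ∎

### 3.3. Proof of Theorem 3.1

Start with $T_0=[n]$. For $j=1,\dots,D-1$, apply Lemma 3.3 to $T_{j-1}$, and obtain $T_j$ by discarding the blocks with $\theta_i>\theta$. The blocks in $T_j$ are $j$-small, and each step discards at most $\kappa k/\theta^2$ blocks.

Apply the lemma once more, to $T_{D-1}$ with $j=D$, and put
$$T=\{i\in T_{D-1}:\theta_i\le\theta_*\},\qquad\theta_*=\frac1{32\kappa\sqrt k},\qquad H=[n]\setminus T .$$
Then
$$|H|\le\frac{D\kappa k}{\theta^2}+\frac{\kappa k}{\theta_*^2}=O(k^2D^3).$$

The derivatives commute and are nilpotent on $\mathcal P_D$. We may therefore define the operators
$$C_i=\prod_s\cosh\partial_{is},\qquad\tau_i=\prod_s\tanh\partial_{is},\qquad\tau_S=\prod_{i\in S}\tau_i .$$
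The absolute values of the Taylor coefficients of $\tanh(t)/t$ are the coefficients of $\tan(t)/t$, and $\tan(t)/t\le2$ on $(0,1]$. So (3.2) gives $\|\tau_iq\|_{\mathbf z}\le8\theta_i^2\|\partial_{i3}q\|_{\mathbf z}$ for $i\in T$ and $q\in\mathcal P_D$. By Cauchy–Schwarz and (3.1),
$$\sum_{i\in T}\|\tau_iq\|_{\mathbf z}\le8\theta_*\sqrt{\kappa k}\,\sqrt\kappa\,\|q\|_{\mathbf z}=\tfrac14\|q\|_{\mathbf z}.$$
Iterating this inequality, and then using Lemma 3.2(1) with $f\ge0$, we get
$$\sum_{\emptyset\ne S\subseteq T}\|\tau_Sp\|_{\mathbf z}\le\tfrac13\|p\|_{\mathbf z}\le\bar f(\mathbf z)\qquad\text{for every }\mathbf z. \tag{3.3}$$

Translation by $\sum_su_{is}\mathbf a_{is}$ is the operator $\prod_s(\cosh\partial_{is}+u_{is}\sinh\partial_{is})$. Its average over the $i$th factor of $\Omega_{\mathbf z}$ is $C_i(1+z_i\tau_i)$. Consequently,
$$\mathbb E_{\Omega_{\mathbf z}}[q\circ X]=\Big(\prod_{i=1}^nC_i(1+z_i\tau_i)\,q\Big)(\mathbf 0)\qquad(q\in\mathcal P_D). \tag{3.4}$$

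Fix $\mathbf z_H$, and let $\Lambda(q)$ be the average of (3.4) over all $\mathbf z_T$. This averaging deletes the factors $1+z_i\tau_i$ with $i\in T$. Expanding these factors in (3.4) therefore gives
$$\bar f(\mathbf z_H,\mathbf z_T)=\sum_{S\subseteq T}c_S\,\mathbf z^S,\qquad c_S=\Lambda(\tau_Sp),\qquad \mathbf z^S=\prod_{i\in S}z_i .$$
Here $c_S=0$ if $3|S|>D$. By Lemma 3.2(1), $|c_S|$ is at most the average of $\|\tau_Sp\|_{\mathbf z}$ over $\mathbf z_T$. Averaging (3.3) over $\mathbf z_T$ thus shows that $\sum_{S\ne\emptyset}|c_S|\le c_\emptyset$. Hence
$$\bar f(\mathbf z_H,\mathbf z_T)=\Big(c_\emptyset-\sum_{S\ne\emptyset}|c_S|\Big)+\sum_{S\ne\emptyset}|c_S|\big(1+\operatorname{sgn}(c_S)\,\mathbf z^S\big)$$
is a sum of nonnegative juntas, each on at most $D/3$ coordinates of $T$. Multiply by the indicator function of the chosen value of $\mathbf z_H$, and sum over these values. This writes $\bar f$ as a sum of nonnegative juntas on at most $|H|+D/3$ coordinates. ∎

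### 3.4. Lifting lower bounds

For a polynomial $f$ in $\mathbf z$, let $f^\oplus$ arise from the substitution $z_i=u_{i1}u_{i2}u_{i3}$. Define $\mathcal G^\oplus$ in the same way. The substitution preserves the optimum. It turns SA and SOS certificates of degree $d$ into certificates of degree $3d$.

**Corollary 3.4.** If $f^\oplus$ has a degree $d$ LSA certificate from $\mathcal G^\oplus$, then $f$ has a degree $O(d^5)$ SA certificate from $\mathcal G$. The same holds for LSA\* and SA\*. It also holds with the ground set $\mathrm{SOS}_d+\mathrm{LSA}_d$ in the hypothesis and SOS in the conclusion.

*Proof.* Absorb box constraints into the multipliers by Lemma 2.1. The certificate then reads $f^\oplus=\sum_js_jG_j^\oplus$, where $G_j$ is a constraint or a product of constraints. Since $f^\oplus$ and the $G_j^\oplus$ are constant on fibers, $f=\sum_j\bar s_jG_j$. Apply Theorem 3.1.

For the last claim, parametrize the fiber by $u_{i3}=z_iu_{i1}u_{i2}$. This shows that fiber averaging preserves $\mathrm{SOS}_d$. Moreover, $\mathrm{SA}_R\subseteq\mathrm{SOS}_{2R}$ for every $R$. ∎

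The last claim covers the cone SOS+SONC of [DKS23] with arbitrary changes of bases.

**Corollary 3.5.** For every $\varepsilon>0$ there are $\gamma>0$ and infinitely many $n$ with a Max-6-XOR instance on $3n$ variables such that

1. SOS of degree $6$ certifies that at most a $(\frac12+\varepsilon)$-fraction of the equations can be satisfied;
2. LSA\* of degree $n^\gamma$ does not certify the bound $1-\varepsilon$. Neither do $\operatorname{cls}(\mathrm{SONC})^*$ and $\operatorname{cls}(\mathrm{SDSOS})^*$.

*Proof.* For a graph, let $\operatorname{cut}(\mathbf z)$ be the average of $(1-z_iz_j)/2$ over its edges. We use two known results.

For every $\delta>0$ there are $\gamma'>0$ and arbitrarily large $n$-vertex graphs with $\max\operatorname{cut}\le\frac12+\delta$ for which $1-\delta-\operatorname{cut}$ has no SA certificate of degree $n^{\gamma'}$ [CMM09, Theorem 5.3]; see [KMR17] for this formulation. Further, $\max\operatorname{cut}\le\frac12+\delta$ implies that the degree $2$ SOS bound is at most $\frac12+O(\delta\log(1/\delta))$ [CW04].

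Choose $\delta<\varepsilon$ small enough and take the instance $\operatorname{cut}^\oplus$. Claim (1) follows by substitution. Claim (2) follows from Corollary 3.4 and Lemma 2.1, for any $\gamma<\gamma'/5$ and large $n$. ∎

## 4. SOS vs. LSA

Corollary 3.5 already shows that LSA does not contain SOS. We now determine the size of the separation for one family.

**Definition 4.1.** The *unique disjointness polynomial* on $\{0,1\}^{2n}$ is $F_n=(1-\sum_ix_iy_i)^2$.

Let $\mu_0$ and $\mu_1$ be the uniform distributions on the pairs with $\sum_ix_iy_i=0$ and $\sum_ix_iy_i=1$, respectively. Under $\mu_0$, the pairs $Z_i=(X_i,Y_i)$ are independent and uniform on $\{00,01,10\}$.

**Theorem 4.2.** Let $1\le k\le n$, $D\ge1$ and $\eta=\big(5D+k\ln(4eDn/k)\big)/n$. Every $f\in\mathrm{LJ}(k,D)$ satisfies
$$\mathbb E_{\mu_1}f\ \ge\ (1-19\eta^{1/4})\,\mathbb E_{\mu_0}f .$$

The use of entropy for unique disjointness follows [BM13]. The additional ingredient is that a linear junta produces few sign patterns. By Warren's theorem [War68], $n\ge k$ real polynomials of degree at most $D$ in $k$ variables realize at most $(4eDn/k)^k$ sign vectors in $\{+,-\}^n$. On a finite set of points we may count zero as positive, by adding a small constant to each polynomial.

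*Proof.* We may assume that $f$ is a single nonnegative linear junta, that $\mathbb E_{\mu_0}f=1$, and that $\varepsilon:=\eta^{1/4}<1$. Entropies use the natural logarithm.

*Step 1: averaging.* For $S\subseteq[n]$, let $f_S$ be the $\mu_0$-average of $f$ over the pairs outside $S$. It is defined and nonnegative on all of $(\{0,1\}^2)^S$. It has the form $p_S(A\mathbf x_S+B\mathbf y_S)$, where $p_S$ has $k$ variables and degree at most $D$. By Jensen's inequality and (2.2),
$$0\le\operatorname{Ent}(S):=\mathbb E_{\mu_0}[f_S\ln f_S]\le\ln\mathbb E_{\mu_0}f^2\le5D .$$
By telescoping, there is an $m>n/2$ such that $\operatorname{Ent}(S)-\operatorname{Ent}(S\setminus i)$ has mean at most $10D/n\le2\eta$, for a uniform $m$-set $S$ and a uniform $i\in S$. Put $\delta_{S,i}=\mathbb E_{\mu_0}|f_S-f_{S\setminus i}|$. By Pinsker's inequality, its mean is at most $2\sqrt\eta$.

Fix $S$. Let $(X,Y)$, restricted to $S$, have the distribution $\nu=f_S\mu_0$. For $i\in S$ define the event
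$$G_i=\{Y_i=0\ \text{ and }\ f_S(X,Y+\mathbf e_i)\ge(1-\varepsilon)f_S(X,Y)\}.$$
Let $\alpha$ and $\beta$ be the values of $f_S$ at $Z_i=00$ and $Z_i=01$, as functions of the other pairs. Then $\mathbb E_{\mu_0}\alpha\ge1-3\delta_{S,i}$ and $\mathbb E_{\mu_0}|\alpha-\beta|\le3\delta_{S,i}$. Whenever $\beta<(1-\varepsilon)\alpha$, we have $\alpha<|\alpha-\beta|/\varepsilon$. Therefore
$$\nu(G_i,\,X_i=0)=\tfrac13\,\mathbb E_{\mu_0}\big[\alpha\,\mathbf 1_{\beta\ge(1-\varepsilon)\alpha}\big]\ge\tfrac13-\frac{2\delta_{S,i}}{\varepsilon}. \tag{4.1}$$

*Step 2: the events say little about $X$.* Let $M=(\mathbf 1_{G_i})_{i\in S}$. For fixed $Y$, the vector $M$ is determined by the signs of at most $n$ polynomials of degree at most $D$ at the point $AX\in\mathbb R^k$. Thus $H(M\mid Y)\le k\ln(4eDn/k)$.

Put $\pi_i=\nu(X_i=1\mid Y,M)$. A bit with mean $\pi$ has entropy at most $\ln2-(2\pi-1)^2/2$, and $Y_i=1$ forces $X_i=0$. By subadditivity of entropy,
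$$
\begin{aligned}
\tfrac12\sum_{i\in S}\mathbb E_\nu\big[\mathbf 1_{Y_i=0}(2\pi_i-1)^2\big]
&\le\ln2\cdot\mathbb E_\nu\#\{i\in S:Y_i=0\}-H(X\mid Y)+H(M\mid Y)\\
&\le\operatorname{Ent}(S)+H(M\mid Y)\ \le\ \eta n .
\end{aligned}
$$
For the second inequality, note that the first two terms form the conditional relative entropy of $X$ given $Y$ with respect to $\mu_0$. The chain rule bounds this by $\operatorname{Ent}(S)$.

The event $G_i$ is determined by $(Y,M)$ and implies $Y_i=0$. Since $m>n/2$, Cauchy–Schwarz gives
$$\frac1m\sum_{i\in S}\big|\nu(G_i,\,X_i=1)-\nu(G_i,\,X_i=0)\big|\le2\sqrt\eta. \tag{4.2}$$

*Step 3.* A sample from $\mu_1$ arises from a sample from $\mu_0$ by setting a uniformly chosen pair to $11$. Hence
$$\mathbb E_{\mu_1}f=3\,\mathbb E_{S,i}\,\mathbb E_{\mu_0}\big[\mathbf 1_{Z_i=10}\,f_S(X,Y+\mathbf e_i)\big]\ge3(1-\varepsilon)\,\mathbb E_{S,i}\,\nu(G_i,\,X_i=1).$$
By (4.1) and (4.2), this is at least $(1-\varepsilon)(1-12\varepsilon-6\varepsilon^2)\ge1-19\varepsilon$. ∎

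**Corollary 4.3.** There are constants $c,C>0$ such that, for $k\ge1$ and $D\ge4$,

- $F_n+1\notin\mathrm{LJ}(k,D)$ if $D+k\ln D\le cn$;
- $F_n\in\mathrm{LJ}(k,D)$ if $D+k\ln D\ge Cn$.

Thus $F_n\in\mathrm{SOS}_4$ has degree $\Theta(n/\log n)$ in LSA and in LSA\*. In degree $o(n/\log n)$, their lower bounds for $\min F_n=0$ tend to $-\infty$.

*Proof.* The polynomial $F_n$ equals $1$ on the support of $\mu_0$ and $0$ on the support of $\mu_1$. If $F_n+\rho\in\mathrm{LJ}(k,D)$, then Theorem 4.2 gives $1+\rho\ge1/(19\eta^{1/4})$. Since
$$\eta\le\frac{5(D+k\ln D)}n+\frac kn\ln\frac{4en}k$$
tends to $0$ with $(D+k\ln D)/n$, the lower bounds follow. They extend to LSA\* by Lemma 2.1(2).

The indicator function of a point $\mathbf v\in\{0,1\}^{2n}$ is $\prod_{j=1}^{2n}(1-\operatorname{dist}(\cdot,\mathbf v)/j)$, and the Hamming distance to $\mathbf v$ is affine. So $F_n\in\mathrm{LJ}(1,2n)$, which settles the case $D\ge2n$.

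Otherwise $k\ln D\ge(C-2)n$. Split the coordinates into $\lceil2n/b\rceil$ groups of size at most $b=\lfloor\log_2(1+D/4)\rfloor=\Omega(\ln D)$. Read each group as a number in binary, which is a linear form. By interpolation, every coordinate is a polynomial of degree at most $2^b-1\le D/4$ in the form of its group. Hence $F_n$ is itself a $(\lceil2n/b\rceil,D)$-linear junta, and $\lceil2n/b\rceil\le k$ for large $C$. ∎

Leading forms of nonnegative polynomials cannot cancel in a sum. So for large $n$, the square $F_n$ does not lie in $\operatorname{cls}(\mathrm{SONC})$ as a polynomial either. In particular, $\operatorname{cls}(\mathrm{SDSOS})\ne\mathrm{SOS}$.

## 5. SOS vs. cls(SONC)

The Motzkin form $M(a,b,c)=a^4b^2+a^2b^4+c^6-3a^2b^2c^2$ is a nonnegative circuit polynomial and not a sum of squares [Mot67]. On $\{0,1\}^{3n}$ we consider
$$M_n=M\big(|\mathbf x|-\tfrac n2,\ |\mathbf y|-\tfrac n2,\ |\mathbf w|-\tfrac n2\big)\in\operatorname{cls}(\mathrm{SONC})_6 .$$

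Globally nonnegative polynomials of high SOS degree on the hypercube appear in [BGP16]. Here we need a single circuit polynomial in few forms. We combine Grigoriev's knapsack functional with the classical local obstruction to sums of squares; see, e.g., [Sch00].

For a function $g$ on $\{0,1\}^n$, let $t\mapsto\tilde{\mathbb E}_t[g]$ be the polynomial of degree at most $n$ that interpolates the averages of $g$ on the slices $|\mathbf x|=0,\dots,n$. Its degree is at most $\deg g$. If $\deg g\le r\le n/2$ and $r-1<t<n-r+1$, then $\tilde{\mathbb E}_t[g^2]\ge0$; see [Gri01] and [LPWY16, Theorem 2.4].

**Proposition 5.1.** For $n\ge6$ we have $M_n\notin\mathrm{SOS}_n$. Hence $M_n$ needs SOS\* degree greater than $n/2$.

*Proof.* Let $N(s)$ be the matrix with entries $\tilde{\mathbb E}_{n/2+s}\big[\prod_{i\in I\cup J}x_i\big]$, indexed by the sets $I,J$ of size at most $\lfloor n/2\rfloor$. Its entries are polynomials in $s$, and it is positive semidefinite near $s=0$.

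Every nonzero analytic matrix with this property factors near $0$ as $V(s)V(s)^\top$ with $V$ analytic. Indeed, since $N_{IJ}^2\le N_{II}N_{JJ}$, the least order of vanishing at $0$ is attained by a diagonal entry. That entry is nonnegative, so it has an analytic square root. Dividing its column by this root gives an analytic vector $\mathbf v$. The Schur complement $N-\mathbf v\mathbf v^\top$ is again positive semidefinite and has one more zero row and column. Continue by induction.

Suppose that $M_n=\sum_jh_j^2$ on the hypercube, with multilinear $h_j$ of degree at most $n/2$ and coefficient vectors $\mathbf c_j$. Apply $\tilde{\mathbb E}_{n/2+s_1}\otimes\tilde{\mathbb E}_{n/2+s_2}\otimes\tilde{\mathbb E}_{n/2+s_3}$. Since $n\ge6$, we obtain
$$M(s_1,s_2,s_3)=\sum_j\big\|\big(V(s_1)\otimes V(s_2)\otimes V(s_3)\big)^\top\mathbf c_j\big\|_2^2 .$$
Thus $M$ is a sum of squares of power series. Their terms of lowest degree express $M$ as a sum of squares of cubic forms, a contradiction. The claim about SOS\* follows from Lemma 2.1(2). ∎

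## 6. cls(SONC) vs. LSA

Let $m=\lfloor n/2\rfloor$. The *knapsack polynomial* $K_n=(|\mathbf x|-m)(|\mathbf x|-m-1)$ lies in $\mathrm{LSA}_2$.

**Proposition 6.1.** Let $k,D\ge1$ and $n\ge4k(k+1)(D+1)$. On the hypercube, $K_n$ is not a sum of $(k,D)$-linear juntas whose polynomials $p$ are nonnegative on $\mathbb R^k$. Hence $K_n$ needs degree $\Omega(n^{1/3})$ in $\operatorname{cls}(\mathrm{SONC})^*$.

*Proof.* Put $R=2k(k+1)(D+1)\le m$. Let $f=p(\sum_ix_i\mathbf a_i)$ be a summand of such a representation. It vanishes on the slice $|\mathbf x|=m$.

Choose families $B_1,\dots,B_{(k+1)(D+1)}$ successively. Each $B_j$ is a maximal family of disjoint pairs $\{i,i'\}$ of previously unused coordinates whose differences $\mathbf a_i-\mathbf a_{i'}$ are linearly independent. At most $R$ coordinates are used in total.

Let $W_j$ be the span of the differences in $B_j$. By maximality, the vectors $\mathbf a_i$ still unused after step $j$ are congruent modulo $W_j$. Hence $W_1\supseteq W_2\supseteq\cdots$, and there is a $j$ with $W_j=\dots=W_{j+D}=:W$. Let $H$ be the set of coordinates used by $B_1,\dots,B_j$.

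Fix $\mathbf x_H\in\{0,1\}^H$. All real completions $\mathbf x$ with $\sum_ix_i=m$ are mapped by $\mathbf x\mapsto\sum_ix_i\mathbf a_i$ into one coset $E$ of $W$. Since $R\le m\le n-m$, there is a Boolean completion of weight $m$ with exactly one $1$ in every pair of $B_{j+1},\dots,B_{j+D}$. Swapping the entries of any of these pairs keeps the point on the slice.

Suppose that $p|_E$ is nonzero, of degree $r\le D$. Each $B_{j+l}$ gives a basis of $W$. So there are differences $\mathbf v_l$ from $B_{j+l}$, for $l\in[r]$, such that $\partial_{\mathbf v_1}\cdots\partial_{\mathbf v_r}(p|_E)$ is a nonzero constant. Up to sign, this constant is the alternating sum of $f$ over the corresponding $2^r$ swaps, which is zero. Hence $p|_E=0$.

Since $p\ge0$, its gradient also vanishes on $E$. As a polynomial in the coordinates outside $H$, the function $f$ is therefore divisible by $(|\mathbf x|-m)^2$. Interpolating over $\mathbf x_H$ and adding all summands, we get
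$$K_n=(|\mathbf x|-m)^2\,g$$
on the hypercube, with $\deg g\le R+D\le n-2$. Averaging over slices gives
$$(t-m)(t-m-1)=(t-m)^2\,\tilde{\mathbb E}_t[g]\qquad\text{for }t=0,\dots,n .$$
Both sides have degree at most $n$, so they are equal as polynomials. This is impossible, since $m$ is a simple root of the left side. The last claim follows from Lemma 2.1(2). ∎

**Corollary 6.2.** All relations in Figure 1 hold, both for the unstarred and for the starred systems.

*Proof.* The containments follow from Lemma 2.1. The separations are witnessed on the unconstrained hypercube as follows.

| Polynomial | Has a certificate in | Requires degree |
|---|---|---|
| $(1-\sum_ix_i)^2$ | $\operatorname{cls}(\mathrm{SDSOS})$, degree $2$ | $n$ in SA\* |
| $M_n$ | $\operatorname{cls}(\mathrm{SONC})$, degree $6$ | $\Omega(n)$ in SOS\*, hence in $\operatorname{cls}(\mathrm{SDSOS})^*$ |
| $K_n$ | LSA, degree $2$ | $\Omega(n^{1/3})$ in $\operatorname{cls}(\mathrm{SONC})^*$ |
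| $F_n$ | SOS, degree $4$ | $\Omega(n/\log n)$ in LSA\*, hence in both starred closures |

The first row is known; see [KdW19, Section 3.1]. It holds because a junta on fewer than $n$ coordinates that vanishes at all unit vectors also vanishes at the origin. The other rows are Proposition 5.1, Proposition 6.1 and Corollary 4.3. ∎

## References

- [AH17] A. A. Ahmadi, G. Hall, *Sum of squares basis pursuit with linear and second order cone programming*, Contemp. Math. 685 (2017).
- [AM19] A. A. Ahmadi, A. Majumdar, *DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization*, SIAM J. Appl. Algebra Geom. 3 (2019).
- [BGMT12] S. Benabbas, K. Georgiou, A. Magen, M. Tulsiani, *SDP gaps from pairwise independence*, Theory Comput. 8 (2012).
- [BGP16] G. Blekherman, J. Gouveia, J. Pfeiffer, *Sums of squares on the hypercube*, Math. Z. 284 (2016).
- [BM13] M. Braverman, A. Moitra, *An information complexity approach to extended formulations*, STOC 2013.
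- [CMM09] M. Charikar, K. Makarychev, Y. Makarychev, *Integrality gaps for Sherali–Adams relaxations*, STOC 2009.
- [CW04] M. Charikar, A. Wirth, *Maximizing quadratic programs: extending Grothendieck's inequality*, FOCS 2004.
- [DKS23] M. Dressler, S. Kuhlmann, M. Schick, *Geometrical study of the cone of sums of squares plus sums of nonnegative circuits*, arXiv:2305.14848.
- [DKW18] M. Dressler, A. Kurpisz, T. de Wolff, *Optimization over the Boolean hypercube via sums of nonnegative circuit polynomials*, arXiv:1802.10004.
- [GHP02] D. Grigoriev, E. Hirsch, D. Pasechnik, *Complexity of semialgebraic proofs*, Mosc. Math. J. 2 (2002).
- [GOWZ10] P. Gopalan, R. O'Donnell, Y. Wu, D. Zuckerman, *Fooling functions of halfspaces under product distributions*, CCC 2010.
- [Gri01] D. Grigoriev, *Complexity of Positivstellensatz proofs for the knapsack*, Comput. Complexity 10 (2001).
- [IdW16] S. Iliman, T. de Wolff, *Amoebas, nonnegative polynomials and sums of squares supported on circuits*, Res. Math. Sci. 3 (2016).
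- [KdW19] A. Kurpisz, T. de Wolff, *New dependencies of hierarchies in polynomial optimization*, arXiv:1903.04996.
- [KMR17] P. Kothari, R. Meka, P. Raghavendra, *Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs*, STOC 2017.
- [Las01] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim. 11 (2001).
- [LPWY16] T. Lee, A. Prakash, R. de Wolf, H. Yuen, *On the sum-of-squares degree of symmetric quadratic functions*, arXiv:1601.02311.
- [Mot67] T. S. Motzkin, *The arithmetic-geometric inequality*, in Inequalities, Academic Press, 1967.
- [MW16] R. Mori, D. Witmer, *Lower bounds for CSP refutation by SDP hierarchies*, arXiv:1610.03029.
- [O'D14] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
- [Par00] P. Parrilo, *Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization*, PhD thesis, Caltech, 2000.
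- [SA90] H. Sherali, W. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math. 3 (1990).
- [Sch00] C. Scheiderer, *Sums of squares of regular functions on real algebraic varieties*, Trans. Amer. Math. Soc. 352 (2000).
- [Ser07] R. Servedio, *Every linear threshold function has a low-weight approximator*, Comput. Complexity 16 (2007).
- [TW13] M. Tulsiani, P. Worah, *LS₊ lower bounds from pairwise independence*, CCC 2013.
- [War68] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. 133 (1968).
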